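\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The dimension of the efficient score equation for seemingly unrelated conditional moment restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the efficiency bound for conditional moment restrictions with different conditioning variables is explicit, and what must be solved when it is not. The setting is a system of smooth or quantile restrictions, each with its own outcome, and a smooth positive density on a cube. Order the conditioning sets by decreasing size, and let $\kappa$ be the largest number of variables that a set does not share with all its predecessors. The bound can be computed by finitely many integrations, pointwise operations and integral equations in at most $\kappa$ variables. On no open set of laws can it be computed in this way with nondegenerate integral equations, linear or not, in fewer variables. In particular, a closed form exists if and only if the conditioning sets are nested. This last conclusion persists for smooth formulas that use derivatives, changes of variables and arbitrary tame linear operators. Under similar assumptions, we prove the same results for mean regression with missing covariates.
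\end{abstract}

\section{The model}

In many systems of regression equations, each equation has its own conditioning variables. Such systems arise from nonlinear and quantile seemingly unrelated regressions, see Gallant (1975) and Jun and Pinkse (2009), and from marginal models for longitudinal data, see Pepe and Anderson (1994). We ask how far their semiparametric efficiency bound is from being explicit.

The observations are independent copies of $Z=(Y,X)\in[0,1]^J\times[0,1]^q$. Given subsets $S_1,\ldots,S_J$ of $\{1,\ldots,q\}$, the model is
\begin{equation}\label{model}
E\left[g_j(Y_j,X,\theta)\mid X_{S_j}\right]=0,\qquad j=1,\ldots,J,
\end{equation}
with true value $\theta_0\in\mathbb{R}^d$. Throughout, smooth means $C^\infty$ up to the boundary.

\medskip\noindent\textbf{Assumption R.} Each $g_j$ is real valued and of one of two kinds. Either it is smooth and $g_j(\cdot,x,\theta_0)$ is nonconstant for every $x$, or $g_j=\mathbf{1}\{y_j\le m_j(x,\theta)\}-\tau_j$ with $m_j$ smooth and $0<m_j<1$.
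\medskip

For a smooth positive density $p$, write $g=(g_1,\ldots,g_J)'$ at $\theta_0$ and
\[
\Sigma(x)=\int gg'\,p\,dy,\qquad
B_j(x_{S_j})=\partial_{\theta'}\int g_j\,p\,dy\,dx_{S_j^c}\Big|_{\theta=\theta_0}.
\]
These functions are smooth, and $\Sigma(x)$ is positive definite. Let $\mathcal{P}$ be the set of smooth positive densities that satisfy (\ref{model}) at $\theta_0$ and have $B\neq0$. We give it the $C^\infty$ topology. An instrument is an element $a=(a_j(x_{S_j}))_{j\le J}$ of $\bigoplus_jL^2([0,1]^{S_j})$. Define a self-adjoint operator $G$ on this space by $\langle a,Ga\rangle=\int a'\Sigma a\,dx$. The information bound $I=I(p)$ is the supremum of the GMM information over all instruments:
\begin{equation}\label{bound}
c'Ic=\langle Bc,G^{-1}Bc\rangle=-\min_a\left\{\langle a,Ga\rangle-2\langle Bc,a\rangle\right\},\qquad c\in\mathbb{R}^d.
\end{equation}
See Hristache and Patilea (2011, Corollary 1), and Remark \ref{lfs} below.

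Several cases of (\ref{bound}) have been solved. Chamberlain (1987) treated a single conditioning set. Chamberlain (1992) gave a finite recursion for nested sets, which Ai and Chen (2012) extended to models with unknown functions. Ackerberg, Chen, Hahn and Liao (2014) allow non-nested sets when the conditional restrictions exactly identify nuisance functions.

For arbitrary sets, Hristache and Patilea (2011) obtain the bound as a limit of GMM bounds, and the efficient score as a limit of backfitting steps. They observe that in general neither is explicit. The same observation is familiar in regression with missing covariates, where the efficient score solves an integral equation; see Robins, Rotnitzky and Zhao (1994) and Tsiatis (2006). Berrett (2024) meets a similar contrast between monotone and non-monotone incomplete data. These works do not prove that a closed form is impossible, nor that the equations to be solved cannot be simplified.

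We answer both questions for model (\ref{model}). Number the equations so that $|S_1|\ge\cdots\ge|S_J|$, and put
\begin{equation}\label{kappa}
U_j=S_1\cap\cdots\cap S_j,\qquad \kappa=\max_{j\le J}|S_j\setminus U_j|.
\end{equation}
Equivalently, $\kappa$ is the maximum of $\min_{j\in\mathcal{F}}|S_j|-|\bigcap_{j\in\mathcal{F}}S_j|$ over nonempty sets $\mathcal{F}$ of equations. Thus ties in the ordering do not matter, and $\kappa=0$ exactly when the sets are nested.

Theorem \ref{main} shows that, under Assumption R and in the calculus defined below, integral equations in $\kappa$ variables are sufficient and necessary for computing $I$. Sufficiency comes from block Gaussian elimination. The main contribution is necessity, which holds for every such system and on every nonempty open subset of $\mathcal{P}$. Theorem \ref{tame} excludes a closed form for $\kappa\geq1$ in a second class of formulas, with far more linear operations. These are statements about exact formulas. They do not exclude approximations, or closed forms on thin families of laws, such as those with $\Sigma$ diagonal.

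Section \ref{results} gives the main results. Section \ref{estim} describes the elimination procedure and a consequence for GMM. Section \ref{appl} treats overlapping conditioning sets and missing covariates. The remaining proofs are in the Appendix.

\section{The main results}\label{results}

We first specify the operations allowed. Variables range over $[0,1]$, and any finite number of them may be used. A \emph{symbol} stands for a bounded Borel function, possibly vector valued. The inputs $p$ and $B_j$ are symbols, and so are the unknowns in (E4). \emph{Expressions} are built by finitely many applications of the following rules.
\begin{itemize}
\item[(E1)] Evaluate a symbol at a list of variables, with repetitions allowed.
\item[(E2)] Form $\varphi(z,E_1,\ldots,E_m)$, where $\varphi$ is a fixed Borel function, $z$ is a list of variables and the $E_i$ are expressions.
\item[(E3)] Integrate an expression with respect to one variable.
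\item[(E4)] Take an expression $\Psi$ that contains an unknown symbol $F$ with $k$ arguments. Split its free variables into a list $v$ of length $k$ and a list $u$ of parameters. For each $u$, solve the equation ``$\Psi=0$ for all $v$'' for $F$. Evaluate the solution at any $k$ variables.
\end{itemize}
The \emph{dimension} of an expression is the largest $k$ used in (E4), and is zero if (E4) is not used. The functions $\varphi$ may depend on $g$ and $\theta_0$, but not on $p$.

Dimension zero covers conditional expectations given subvectors, density ratios, indefinite integrals, integrals over several copies of $Z$, matrix inverses and finite systems of equations. Dimension one adds Fredholm and Volterra equations on an interval, and hence ordinary differential equations and product integrals. The equations in (E4) may be nonlinear, may be nested in one another, and may have any number of parameters.

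An expression is \emph{regular} at $p$, for a given choice of bounded Borel solutions in (E4), if two conditions hold.
\begin{itemize}
\item Each $\varphi$ is smooth in its last $m$ arguments, with every derivative bounded, within a fixed distance of the values at which it is used.
\item Each equation is \emph{nondegenerate}: the linearization of $\Psi$ in $F$ has a two-sided inverse that is a finite sum of operators $f\mapsto\int K(u,v,w)f(\cdot)\,dw$. Here $K$ is bounded and Borel, the list $w$ may be empty, and the arguments of $f$ are taken from $u,v,w$.
\end{itemize}
By the implicit function theorem in the supremum norm, a regular expression defines a smooth function of its inputs near $p$. It \emph{computes} a functional on an open set $\mathcal{U}\subset\mathcal{P}$ if, at each $p\in\mathcal{U}$, it is regular and agrees with the functional on a neighbourhood of $p$ in $\mathcal{P}$.

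\subsection{A general lemma}

Expressions of low dimension can be recognized from their high-order derivatives in oscillating directions. Fix $n$ and a finite set of \emph{strands}. A strand $\gamma$ consists of a coordinate $z_\gamma$ of the sample space, a run of integers
\[
\{i_\gamma,\ldots,i_\gamma+m_\gamma-1\}\subset\{1,\ldots,n-1\},\qquad 1\le m_\gamma\le J,
\]
and a nonzero smooth function $\beta_\gamma\ge0$ with compact support in $(0,1)$. The supports are pairwise disjoint. Given bounded functions $w_i$, define
\begin{equation}\label{test}
h_i(z)=w_i(z)\prod_{\gamma:\ i_\gamma\le i\le i_\gamma+m_\gamma}\beta_\gamma(z_\gamma)\exp\left(\sqrt{-1}\,N m_{\gamma,i}\,z_\gamma\right),\qquad i=1,\ldots,n,
\end{equation}
where $m_{\gamma,i}=1$ for $i<i_\gamma+m_\gamma$, and $m_{\gamma,i}=-m_\gamma$ for $i=i_\gamma+m_\gamma$. The frequencies of a strand add up to zero, and no nonempty proper subsum does. Derivatives are extended to complex directions by multilinearity.

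\begin{lemma}\label{key}
Let $\kappa\ge1$, and let $E$ be an expression of dimension less than $\kappa$ with no free variable. There is an $n_0$, depending only on $J$ and on the form of $E$, with the following property. Suppose $n\ge n_0$ and each of $1,\ldots,n-1$ lies in the runs of at least $\kappa$ strands. Then, wherever $E$ is regular, its $n$th derivative with respect to $p$ in the directions $h_1,\ldots,h_n$ tends to zero as $N\to\infty$.
\end{lemma}

The proof is in the Appendix. Rule (E4) is modelled on fixed-point logic, where the expressive power is known to increase with the number of arguments of the unknown; see Grohe (1996). Our proof does not use that result.

\subsection{Efficiency bound}

\begin{theorem}\label{main}
Under Assumption R, with $\kappa$ as in (\ref{kappa}):
\begin{itemize}
\item[(a)] an expression of dimension $\kappa$ computes $I$ on $\mathcal{P}$;
\item[(b)] no expression of dimension less than $\kappa$ computes $I$ on a nonempty open subset of $\mathcal{P}$.
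\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{elim} below. For (b), let $\kappa\ge1$ and suppose that such an expression computes $I$ on an open set $\mathcal{U}$. Fix $p\in\mathcal{U}$ and a vector $c$ with $b=Bc\ne0$.

\emph{Perturbations within the model.} There are smooth functions $\xi_j(y_j,x)$ with
\[
\int\xi_j\,dy_j=0,\qquad\int g_j\xi_j\,dy_j=1.
\]
For smooth $g_j$, normalize $g_j-\int g_j\,dy_j$. For a quantile equation, take $\xi_j=(1-2y_j)/\{m_j(1-m_j)\}$. If $j\ne l$, the product $\xi_j\xi_l$ is orthogonal in $y$ to every function that is free of $y_j$ or of $y_l$. Hence the change
\begin{equation}\label{pert}
p\longmapsto p+h(x)\,\xi_j\xi_l
\end{equation}
preserves the total mass, the restrictions and $B$. It adds $h$ to $\Sigma_{jl}=\Sigma_{lj}$ and leaves the other entries of $\Sigma$ unchanged.

\emph{The directions.} Let $j^*$ attain the maximum in (\ref{kappa}), so that $j^*\ge2$, and let $U=U_{j^*}$. Then $|S_j\setminus U|\ge\kappa$ for all $j\le j^*$. Choose $j_0$ with $b_{j_0}\ne0$. Let $j_1,j_2,\ldots,j_{n-1}$ run cyclically through $1,\ldots,j^*$, starting from some $j_1\ne j_0$. Take $n\ge n_0$ such that $j_{n-1}=j_1$, and put $j_n=j_0$.

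For each coordinate of $x$ outside $U$, and each maximal run of indices $i\in\{1,\ldots,n-1\}$ for which $S_{j_i}$ contains that coordinate, create a strand. The coordinate is absent from one of $S_1,\ldots,S_{j^*}$, so the run has length less than $J$. Each $i$ lies in at least $\kappa$ runs.

Put $D_j=\int\Sigma_{jj}\,dx_{S_j^c}>0$ and $a_j^0=b_j/D_j$. By continuity there is an open box $O$ on which $a^0_{j_0}$ does not vanish and each $a_j^0$ is positive, negative or identically zero. Let $w$ be smooth, positive on $O$ and zero elsewhere. Place the support of each $\beta_\gamma$ in the corresponding side of $O$. Define $h_i$ by (\ref{test}) with $w_i=w$, and let
\[
v_i=h_i\,\xi_{j_{i-1}}\xi_{j_i}.
\]
These directions are again of the form (\ref{test}). Let $H_i$ be the change in $G$ produced by $v_i$. Its norm is bounded uniformly in $N$.

\emph{Deformation to a diagonal system.} Let $G_\tau$ be obtained by multiplying the off-diagonal entries of $\Sigma$ by $\tau$. It is uniformly positive for $\tau\in[0,1]$. So $R_\tau=G_\tau^{-1}$ is bounded and holomorphic on a connected complex neighbourhood of $[0,1]$. Define
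\[
\Delta_N(\tau)=\sum_{(i_1,\ldots,i_n)}\langle b,R_\tau H_{i_n}R_\tau\cdots H_{i_1}R_\tau b\rangle,
\]
where the sum is over the permutations of $1,\ldots,n$ and the pairing is bilinear. These functions are holomorphic and uniformly bounded.

For real $\tau$ near $1$, (\ref{pert}) shows that $(G_\tau,B)$ comes from the density
\[
p+(\tau-1)\sum_{j<l}\Sigma_{jl}\,\xi_j\xi_l\in\mathcal{U}.
\]
At this density, $(-1)^n\Delta_N(\tau)$ is the derivative of $c'Ic$ in the directions $v_1,\ldots,v_n$. Lemma \ref{key} gives $\Delta_N(\tau)\to0$ on a real interval. By Vitali's theorem, $\Delta_N(0)\to0$.

\emph{The diagonal system.} The operator $R_0$ multiplies the $j$th component by $1/D_j$. Consider the multigraph on the equations whose $i$th edge joins $j_{i-1}$ and $j_i$. Then $\Delta_N(0)$ is a sum over the walks $l_0,\ldots,l_n$ that use each edge once. A walk that uses the edges in the order $i_1,\ldots,i_n$ contributes
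\[
\int a^0_{l_0}(x^1)\,a^0_{l_n}(x^n)\prod_{r=1}^nh_{i_r}(x^r)\prod_{r=1}^{n-1}\frac1{D_{l_r}(x^r)}.
\]
Here $x^r$ and $x^{r+1}$ share their coordinates in $S_{l_r}$, and all distinct coordinates are integrated.

Every vertex of the multigraph has even degree, so $l_0=l_n$. By the choice of $O$, the integrand is therefore a nonnegative function, free of $N$, times $\exp(\sqrt{-1}N\lambda)$ for a linear form $\lambda$. If $\lambda\ne0$, the term tends to zero by the Riemann--Lebesgue lemma. If $\lambda=0$, it is a nonnegative constant. For the walk $j_0,\ldots,j_n$, each strand occupies one integration variable, and different strands occupy different variables. Hence $\lambda=0$ and the integrand is positive on an open set. Thus $\lim\Delta_N(0)>0$, a contradiction.
\end{proof}

\subsection{Closed forms with general linear operations}

Expressions contain no derivatives and no changes of variables. Some restriction of this kind is unavoidable, since a measure-preserving Borel bijection between $[0,1]^\kappa$ and $[0,1]$ would reduce every equation to one variable. One may still suspect that a suitable transform produces a closed form. We now exclude this for a large class of transforms.

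A \emph{field} is a smooth real function on a cube $[0,1]^m$, $m\ge0$, and $\|\cdot\|_r$ is the $C^r$ norm. A linear map $T$ between spaces of fields is \emph{tame} if there is an $s$ such that $\|Tf\|_r\le C_r\|f\|_{r+s}$ for all $r$. Examples are differentiation, definite and indefinite integration, evaluation at a point and composition with a smooth map. No explicit description of $T$ is required.

A \emph{smooth formula} is a finite list of fields that starts with $p$. Each later field comes from earlier ones by one of the following steps.
\begin{itemize}
\item[(F1)] Apply a fixed tame linear map.
\item[(F2)] Form $\varphi(\omega,F_1(\omega),\ldots,F_m(\omega))$, with $\varphi$ fixed and smooth near the values used.
\item[(F3)] Form a composition $F_0(F_1(\omega),\ldots,F_m(\omega))$.
\item[(F4)] Take a component of a root $u(\omega)\in[0,1]^m$ of $F_1(\omega,u)=\cdots=F_m(\omega,u)=0$. The root has a nonsingular Jacobian and is continuous in $(\omega,p)$.
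\end{itemize}
The formula computes $I$ on $\mathcal{U}$ if it is defined throughout $\mathcal{U}$ and the entries of $I$ are among its fields.

\begin{theorem}\label{tame}
Under Assumption R, let $\mathcal{U}\subset\mathcal{P}$ be open and nonempty. A smooth formula computes $I$ on $\mathcal{U}$ if and only if $S_1,\ldots,S_J$ are nested.
\end{theorem}

The proof is in the Appendix. It adapts the rank method by which Limaye, Srinivasan and Tavenas (2021), building on Nisan and Wigderson (1997), proved lower bounds for iterated matrix products computed in constant depth.

\section{Efficient estimation}\label{estim}

The efficient instruments $G^{-1}B$ can be found by eliminating the equations in decreasing order of $|S_j|$. The blocks of $G$ are
\[
(G_{il}f)(x_{S_i})=\int\Sigma_{il}(x)f(x_{S_l})\,dx_{S_i^c}.
\]
The steps are as follows.
\begin{enumerate}
\item Set $G^{(1)}=G$ and $B^{(1)}=B$.
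\item For $j=1,\ldots,J$, put $L_j=G^{(j)}_{jj}$ and, for $i,l>j$,
\[
G^{(j+1)}_{il}=G^{(j)}_{il}-G^{(j)}_{ij}L_j^{-1}G^{(j)}_{jl},\qquad
B^{(j+1)}_i=B^{(j)}_i-G^{(j)}_{ij}L_j^{-1}B^{(j)}_j.
\]
\item For $j=J,\ldots,1$, put $A_j=L_j^{-1}\big(B_j^{(j)}-\sum_{l>j}G^{(j)}_{jl}A_l\big)$.
\end{enumerate}
Then $A=G^{-1}B$, the efficient score is $-\sum_jA_j'g_j$, and $I=\sum_j\int B_j'A_j$.

\begin{proposition}\label{elim}
Suppose that $\Sigma$ and $B$ are continuous and that $G$ is bounded below by a positive constant. Then $A$ is continuous, and the steps above give $A$ and $I$ as regular expressions of dimension $\kappa$ in $\Sigma$ and $B$.
\end{proposition}

\begin{proof}
Consider finite sums of operators that keep some coordinates fixed and integrate the others against a continuous kernel. This class is closed under composition and contains the $G_{il}$. Each $L_j$ is a Schur complement of a principal block of $G$, so it is self-adjoint and bounded below. By induction and Lemma \ref{resolvent} in the Appendix, the class contains all the $G_{il}^{(j)}$ and $L_j^{-1}$.

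The operator $L_j$ is built from the blocks $G_{il}$ with $i,l\le j$, and all of these keep $x_{U_j}$ fixed. Applying $L_j^{-1}$ is therefore a nondegenerate instance of (E4), with $x_{U_j}$ among the parameters and $k=|S_j\setminus U_j|$.
\end{proof}

Under Assumption R, $\Sigma$ is an expression of dimension zero in $p$, so Theorem \ref{main}(a) follows. Simpler instruments lose efficiency at most laws, in the following sense.

\begin{corollary}\label{gmm}
Under Assumption R, consider optimally weighted GMM with finitely many instruments that may depend on $p$. Suppose the moments have a nonsingular variance on an open set $\mathcal{U}\subset\mathcal{P}$. Suppose also that $\kappa\ge1$, and that the instruments are all computed on $\mathcal{U}$ by expressions of dimension less than $\kappa$, or all by a smooth formula. Then the GMM information differs from $I$ on an open dense subset of $\mathcal{U}$.
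\end{corollary}

\begin{proof}
For instruments $a^k$, the GMM information is a smooth function of the numbers $\langle a^k,Ga^l\rangle$ and $\langle a^k,B\rangle$. It is thus computed in the same class as the instruments. Both it and $I$ are continuous in $p$, so the set where they agree is closed in $\mathcal{U}$. By Theorem \ref{main} or \ref{tame}, this set has empty interior.
\end{proof}

\begin{remark}\label{lfs}
Since $A$ is bounded, a least favourable submodel can be written down. Let $\bar S=-\sum_jA_j'g_j$ and $\tilde p_\theta=p\{1+(\theta-\theta_0)'\bar S\}$. Because $GA=B$, the functions $r_j=\int g_j(\cdot,\theta)\tilde p_\theta\,dy\,dx_{S_j^c}$ are uniformly $O(|\theta-\theta_0|^2)$. With the $\xi_j$ constructed at $\theta$, the density $\tilde p_\theta-\sum_jr_j\xi_j$ satisfies (\ref{model}) at $\theta$. Its score at $\theta_0$ is $\bar S$, whose variance is $I$.
\end{remark}

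\section{Applications}\label{appl}

\subsection{Sequential and overlapping conditional moments}

For nested sets, each $L_j$ is a multiplication operator, and Section \ref{estim} reduces to the recursion of Chamberlain (1992). Under Assumption R, Theorems \ref{main} and \ref{tame} show that no other pattern has a closed form in either sense.

For two equations, $\kappa=\min(|S_1\setminus S_2|,|S_2\setminus S_1|)$. With more equations, $\kappa$ is not the maximum of its values on pairs. The sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ have $\kappa=2$, although any two of them have $\kappa=1$. In a panel where equation $j$ conditions on a moving window $S_j=\{j,\ldots,j+L-1\}$, one finds $\kappa=\min(L,J-1)$. Conditioning on the whole past gives $\kappa=0$.

\subsection{Regression with missing covariates}\label{miss}

Consider the model of Robins, Rotnitzky and Zhao (1994),
\[
E[\rho\mid X,V]=0,\qquad\rho=Y-m(X,V,\theta_0),
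\]
with $Y$ scalar. The vector $W=(Y,V,V^0)$ is always observed, where $V^0$ collects auxiliary variables. The vector $X$ is observed when $\delta=1$, and $P(\delta=1\mid X,W)=\pi(W)$ is known. Either of $V$ and $V^0$ may be absent.

\medskip\noindent\textbf{Assumption M.} All coordinates of $(X,W)$ lie in $[0,1]$. The functions $m$ and $\pi$ are smooth, $0<\pi<1$, and $\partial_\theta m(\cdot,\theta_0)\not\equiv0$. For every $v$, the function $m(\cdot,v,\theta_0)$ is nonconstant.
\medskip

Now $\mathcal{P}$ is the set of smooth positive densities of $(X,W)$ that satisfy the restriction. Hristache and Patilea (2011, Section 4.2) write this model with the moment $\delta\rho/\pi$ given $(X,V)$ and the moment $\delta/\pi-1$ given $W$. Let $\lambda=(1-\pi)/\pi$. After averaging over $\delta$, and up to the sign of the instruments, (\ref{bound}) becomes
\begin{equation}\label{rrz}
-c'Ic=\min_{a_1(x,v),\,a_2(w)}\int\left\{(a_1\rho)^2+\lambda(a_1\rho+a_2)^2-2a_1c'\partial_\theta m\right\}p.
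\end{equation}

\begin{theorem}\label{missing}
Under Assumption M, let $\kappa=\min(\dim X,\,1+\dim V^0)$. An expression of dimension $\kappa$ in $p$ computes $I$ on $\mathcal{P}$. On no nonempty open subset of $\mathcal{P}$ is $I$ computed by an expression of smaller dimension, or by a smooth formula.
\end{theorem}

We need a formula for the derivatives of a minimum. Let a quadratic objective have Hessian $2G$ and minimizer $a^*$, and put $R=G^{-1}$. Add to it
\[
\sum_i\varepsilon_i\left\{c_i+2\langle\zeta_i,a-a^*\rangle+\langle a-a^*,H_i(a-a^*)\rangle\right\}.
\]
Complete the square and expand the inverse. For even $n\ge4$, the mixed derivative of the minimum in $\varepsilon_1,\ldots,\varepsilon_n$ at zero is then
\begin{equation}\label{chain}
-\sum_{(i_1,\ldots,i_n)}\langle\zeta_{i_n},RH_{i_{n-1}}R\cdots H_{i_2}R\,\zeta_{i_1}\rangle,
\end{equation}
where the sum is over permutations.

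\medskip
\begin{proof}[Proof of Theorem \ref{missing}]
The quadratic part of (\ref{rrz}) is bounded below by a positive multiple of $\|a\|^2$: its first term controls $a_1$, and its second term then controls $a_2$. Proposition \ref{elim} gives the first assertion, and shows that the minimizer $a^*$ is continuous.

Fix any $p\in\mathcal{P}$, and $c$ with $c'\partial_\theta m\not\equiv0$. Then $a^*\ne0$. We claim that $e=a_1^*\rho+a_2^*$ is not identically zero. Otherwise $a_1^*$ and $a_1^*m$ would both be free of $x$. Assumption M would give $a_1^*=0$, and then $a_2^*=0$. So there is an open box $O$ on which neither $e$ nor $\rho$ vanishes.

Take $n$ large and even. For each odd $i<n$, create a strand with run $\{i\}$ for every coordinate of $(y,v^0)$. For each even $i<n$, do the same for every coordinate of $x$. Define $h_i$ by (\ref{test}), with $w_i$ and $\beta_\gamma$ localized in $O$ as in the proof of Theorem \ref{main}. The directions
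\[
v_i=-N^{-2}\partial_y^2h_i=h_i+O(1/N)
\]
satisfy $\int v_i\,dy=\int yv_i\,dy=0$, so they preserve the mass and the restriction. The derivatives in question are bounded multilinear forms in the supremum norm, so $v_i$ and $h_i$ give the same limits. By Lemma \ref{key}, it suffices to show that (\ref{chain}) has a nonzero limit for the directions $h_i$.

For $1<i<n$, the function $h_i$ oscillates both in $x$ and in $y$. Hence $\zeta_i$ and the diagonal blocks of $H_i$ tend to zero in norm. Only the permutations with $\{i_1,i_n\}=\{1,n\}$ remain, and by symmetry we may take $i_1=1$.

Call \emph{packet of level $i$} an instrument whose only nonzero component is the second for odd $i$ and the first for even $i$, and equals a fixed continuous function times $\prod\beta_\gamma(z_\gamma)\exp(\sqrt{-1}Nz_\gamma)$, the product being over the strands with run $\{i\}$. Up to $o(1)$, $\zeta_1$ is a packet of level $1$. The off-diagonal blocks of $G$ send packets to $o(1)$. So, up to $o(1)$, $R$ divides a packet by the corresponding diagonal block of $G$, which is a positive function. The off-diagonal part of $H_{i+1}$ cancels the phase of a packet of level $i$ and returns a packet of level $i+1$. That of $H_l$ annihilates it if $l\notin\{i,i+1\}$, because the supports are disjoint.

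Each index is used once, so only the order $1,2,\ldots,n$ and its reverse survive. Their common limit is the integral of a product of positive functions, bump functions, $n-2$ factors $\lambda\rho$ and two factors $\lambda e$. All are evaluated in $O$, so the limit is nonzero.

The assertion on smooth formulas is proved at the end of the Appendix.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{key}}

A \emph{diagram} is a multilinear form
\begin{equation}\label{diagram}
(f_1,\ldots,f_n)\longmapsto\int K(z)\prod_{i=1}^nf_i(z_{e_i})\,dz',
\end{equation}
where $z$ is a finite list of variables, $z'$ is the sublist of those that are not free, $K$ is bounded and Borel, and each $z_{e_i}$ is a list of variables from $z$. A \emph{ladder} of length $r$ in a diagram is a sequence of $r$ distinct factors together with $r-1$ sets of variables, called \emph{rungs}, such that:
\begin{itemize}
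\item the $i$th rung has at least $\kappa$ variables, all of which occur in both the $i$th and the $(i+1)$th factor;
\item no variable lies in more than $J$ rungs.
\end{itemize}
Deleting the rungs that contain one of $m$ given variables cuts a ladder into at most $mJ+1$ ladders.

We prove the following claim by induction on the expression, which may have free variables. \emph{Every derivative of positive order, with respect to any of its symbols, is a finite sum of diagrams. The lengths of the ladders in these diagrams have a bound that depends only on $J$ and on the form of the expression.}

For (E1) there is at most one factor. Rule (E3) does not change the factors. For (E2), the chain rule gives products of diagrams of the subexpressions, times a bounded function. These diagrams share only the free variables, say $m$ of them. After the rungs containing a free variable are deleted, each remaining ladder lies in one of these diagrams. So the bound is multiplied by at most $mJ+1$.

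For (E4), write $F^A$ for the derivative of the solution in the directions indexed by a set $A$. Differentiating $\Psi=0$ gives $F^A=-L^{-1}E_A$, where $L$ is the linearization. Here $E_A$ is a sum of diagrams of $\Psi$ in which each factor belonging to the symbol $F$ is replaced by some $F^{A'}$, with $A'\subsetneq A$. Substitute recursively, and use the assumed form of $L^{-1}$. This writes $F^A$ as a finite sum of diagrams, each arranged as a rooted tree of \emph{pieces}. A piece consists of the factors of one diagram of $\Psi$ that do not belong to $F$, with the variables $v$ renamed and possibly identified.

Consider the factors in the subtree rooted at a given piece. Apart from $u$, the only variables they can share with the other factors are the $k$ arguments at which the corresponding $F^{A'}$ is evaluated. Since $k<\kappa$, a rung that avoids $u$ cannot join a factor in the subtree to a factor outside it. Hence a ladder whose rungs avoid $u$ lies in one piece. If we also delete the rungs containing the renamed $v$ of that piece, we obtain ladders in a diagram of $\Psi$. So the bound for $\Psi$ is multiplied by at most $(|u|J+1)(kJ+1)$. This proves the claim.

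Let $n_0$ exceed the bound for $E$, and put $f_i=h_i$ in a diagram (\ref{diagram}) of $E$. Each occurrence of a strand in some $h_i$ is attached to an integration variable. If two different strands are attached to the same variable, the integrand is zero. Suppose this does not happen. If each strand were attached to a single variable, then $h_1,\ldots,h_n$ would form a ladder of length $n$, whose $i$th rung is given by the strands with $i$ in their run. This is impossible. So some variable carries a nonempty proper subset of the occurrences of one strand, and its total frequency is nonzero. The integral tends to zero by the Riemann--Lebesgue lemma. \ \rule{0.5em}{0.5em}

\subsection{Existence of resolvent kernels}

Say that an operator on $L^2([0,1]^S)$ has \emph{type} $T\subset S$ if it has the form
\[
f\longmapsto\int K(x,x_T')\,f(x_{S\setminus T},x_T')\,dx_T'
\]
with $K$ continuous. Type $\emptyset$ means multiplication by a continuous function.

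\begin{lemma}\label{resolvent}
Let $L=\sum_{T\subset T_0}L_T$, with $L_T$ of type $T$. If $L$ is self-adjoint and $L\ge c>0$, then $L^{-1}$ is a sum of the same form.
\end{lemma}

\begin{proof}
A product of operators of types $T$ and $T'$ has type $T\cup T'$. Put $L_{[T]}=\sum_{T'\subset T}L_{T'}$. By the Riemann--Lebesgue lemma, $L_{[T]}$ is the weak limit of the conjugates of $L$ by $\exp(\sqrt{-1}N\sum_{i\notin T}x_i)$. Hence the decomposition into types is unique, and $L_{[T]}\ge c$. The map $L\mapsto L_{[T]}$ is multiplicative.

We show by induction that $L_{[T]}^{-1}$ is a sum of operators with types contained in $T$. This is clear for $T=\emptyset$. For $T'\subsetneq T$, let $R_{T'}$ be the part of type $T'$ of $L_{[T']}^{-1}$, and put $P=\sum_{T'\subsetneq T}R_{T'}$. By multiplicativity, $P_{[T']}=L_{[T']}^{-1}$ for all $T'\subsetneq T$. So $K_1=\mathrm{Id}-PL_{[T]}$ and $K_2=\mathrm{Id}-L_{[T]}P$ have type $T$, and
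\[
L_{[T]}^{-1}=P+K_1P+K_1L_{[T]}^{-1}K_2.
\]
For fixed $x_{S\setminus T}$, the operator $L_{[T]}$ acts on $L^2([0,1]^T)$. It is norm continuous in $x_{S\setminus T}$ and bounded below by $c$. The last term therefore has a continuous kernel and type $T$.
\end{proof}

\subsection{Derivatives of a smooth formula have low rank}

Let $N=2^k$ and $k'=\lfloor k/\sqrt2\rfloor$, with $k\to\infty$. Declare each index $i\in\{1,\ldots,n\}$ \emph{long} or \emph{short}, in a way that may depend on $k$. A long index carries a binary word $\sigma_i$ of length $k$, and a short index a word of length $k'$. Fix $p\in\mathcal{U}$. Let $v_{i,\sigma_i}$ be smooth directions that preserve the mass and the restrictions, with
\begin{equation}\label{growth}
\|v_{i,\sigma_i}\|_r=O(N^{3r+3})\qquad\text{for every } r.
\end{equation}

For a field $F$ and a nonempty $A\subset\{1,\ldots,n\}$, take the mixed derivatives of $F(\omega)$ at $p$ in the directions $v_{i,\sigma_i}$, $i\in A$. Arrange them in a matrix $F^A(\omega)$, with rows indexed by the words of the long indices and columns by those of the short indices.

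The \emph{relative rank} of an $m_1\times m_2$ matrix is its rank divided by $\sqrt{m_1m_2}$. It is subadditive, multiplicative under Kronecker products, and at most $\min(m_1/m_2,m_2/m_1)^{1/2}$. Say that a family of matrices has \emph{order $K$} if, for every $M$, it is entrywise within $O(N^{-M})$ of matrices of relative rank $O(N^{-K})$, uniformly in $\omega$.

\begin{lemma}\label{low}
For every field $F$ of a smooth formula and every $K>0$, there is an $n_0(F,K)$ with the following property. For every $n$ and all directions satisfying (\ref{growth}), $F^A$ has order $K$ whenever $|A|\ge n_0(F,K)$.
\end{lemma}

\begin{proof}
For a field $F$ other than $p$, the derivative $F^A$ is a finite sum of products
\begin{equation}\label{prod}
(T_1F_1^{A_1})(\omega)\otimes\cdots\otimes(T_mF_m^{A_m})(\omega).
\end{equation}
Here $A_1,\ldots,A_m$ partition $A$, the $F_i$ are earlier fields, and the $T_i$ are tame maps, applied entrywise, that do not depend on the directions. For (F1)--(F3) this is the chain rule. For (F4), differentiate the equations, multiply by the inverse Jacobian, and use induction on $|A|$.

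From (\ref{growth}), (\ref{prod}) and Leibniz's rule, the entries of every $F^A$ satisfy
\begin{equation}\label{entries}
\|\cdot\|_r=O(N^{3r+\gamma}),
\end{equation}
where $\gamma$ may depend on $n$ but not on $r$.

We now use induction along the formula. For $F=p$ take $n_0=2$. Let $\bar q$ be the largest dimension of a cube in the formula, and let $n_1\geq 2$ be at least $n_0(F',K+4\bar q)$ for every field $F'$ that precedes $F$. It suffices to treat one product (\ref{prod}).

\emph{Case 1: all $|A_i|<n_1$.} Since $\sqrt2$ is irrational,
\[
\epsilon=\tfrac12\min\left\{|n_+-n_-/\sqrt2|:\ n_+,n_-\in\{0,1,\ldots\},\ 0<n_++n_-<n_1\right\}>0.
\]
By its shape alone, each factor has relative rank $O(N^{-\epsilon})$. There are at least $|A|/n_1$ factors. So the product has order $K$ when $|A|\ge Kn_1/\epsilon$.

\emph{Case 2: some $|A_i|\ge n_1$.} Let $s$ be the loss of derivatives of $T_i$, and let $r>s$. Use local polynomial interpolation at mesh $N^{-4}$, with a smooth partition of unity. This gives $O(N^{4\bar q})$ points $\omega_\nu$ and smooth functions $\phi_\nu$ such that $\|\phi_\nu\|_s=O(N^{4s})$ and, for all smooth $f$,
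\[
\Big\|f-\sum_\nu f(\omega_\nu)\phi_\nu\Big\|_s\le C_rN^{-4(r-s)}\|f\|_r.
\]
By (\ref{entries}),
\[
(T_iF_i^{A_i})(\omega)=\sum_\nu(T_i\phi_\nu)(\omega)\,F_i^{A_i}(\omega_\nu)+O(N^{4s+\gamma-r}).
\]
The integer $r$ is arbitrary, the coefficients are $O(N^{4s})$, and each matrix in the sum has order $K+4\bar q$. So this factor has order $K$. The other factors have relative rank at most one and polynomially bounded entries. Hence the product has order $K$.
\end{proof}

The two word lengths and the division into these two cases are due to Limaye, Srinivasan and Tavenas (2021). The word-matching construction in the next lemma is also adapted from their work.

\subsection{Derivatives of a minimum have high rank}

Let $\mathcal{H}_0,\mathcal{H}_s,\mathcal{H}_t$ be real Hilbert spaces. For $(s,t)\in[0,1]^2$, let $q_0(s,t;\cdot)$ and $q_1(s,t;\cdot)$ be polynomials of degree at most two on their direct sum, with bounded coefficients that are smooth in $(s,t)$ in norm. For small $h$, put
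\begin{equation}\label{two}
\Phi(h)=\min_a\iint\{q_0+h(s,t)q_1\}\big(s,t;a_0,a_s(s),a_t(t)\big)\,ds\,dt,
\end{equation}
where $a\in\mathcal{H}_0\oplus L^2([0,1];\mathcal{H}_s)\oplus L^2([0,1];\mathcal{H}_t)$. Assume that the Hessian $2G$ at $h=0$ is bounded below by a positive constant.

The last two diagonal blocks of $G$ are multiplications by smooth, uniformly positive operators $D_s(s)$ and $D_t(t)$. The off-diagonal blocks have smooth kernels. The first-order conditions then show that the minimizer $a^*$ at $h=0$ is smooth. Write the term of $q_1$ that is bilinear in $(a_s,a_t)$ as $2\langle a_s,C(s,t)a_t\rangle$. Let $\eta(s,t)$ be half the gradient of $q_1$ with respect to $a_t$, evaluated at $a^*$.

\begin{lemma}\label{high}
Suppose that $CD_t^{-1}\eta\ne0$ at some $(s_0,t_0)\in(0,1)^2$. For every even $n\ge4$, there are smooth directions $h_{i,\sigma_i}(s,t)$ that satisfy (\ref{growth}) and $\int h_{i,\sigma_i}\,dt=\int th_{i,\sigma_i}\,dt=0$, and for which $\Phi^{\{1,\ldots,n\}}$ does not have order $2$.
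\end{lemma}

\begin{proof}
\emph{Accepted words.} Start with an empty stack of bits and perform $n$ steps. If the stack has fewer than $k'$ bits before step $i$, declare $i$ long and push $\sigma_i$. Otherwise declare $i$ short; remove the top $k'$ bits if they equal $\sigma_i$, and reject if they do not. The heights of the stack do not depend on the words, and are less than $2k$. So there are at most $N^2$ states after each step. Accept if the final stack contains only zeros.

Each column is accepted with exactly one row, and different columns with different rows. The number of rows is at most $N^2$ times the number of columns. Hence a matrix of this shape with full column rank has relative rank at least $1/N$.

\emph{The directions.} Let $\psi$ be the $M$th derivative of a smooth bump supported in $(0,1)$, normalized in $L^2$. The integer $M\ge2$ is chosen below. To each $i<n$ and each state $\alpha$ after step $i$, attach a translate $e_{i,\alpha}$ of $N^{3/2}\psi(N^3\,\cdot)$. It is a function of $t$ for odd $i$ and of $s$ for even $i$. Make the supports in each variable disjoint, and place them within $n/N$ of $t_0$ or $s_0$. For smooth $f$,
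\begin{equation}\label{vanish}
\Big\|\int e_{i,\alpha}f\Big\|\le C_MN^{-3M}\|f\|_M.
\end{equation}

Fix a smooth probability density $\phi(s)$, concentrated so close to $s_0$ that $\bar\eta(t)=\int\phi\,\eta\,ds$ satisfies $CD_t^{-1}\bar\eta\ne0$ at $(s_0,t_0)$. Write $\alpha\sigma$ for the state that follows $\alpha$ on reading $\sigma$, and put
\[
h_{1,\sigma}=\phi\,e_{1,\sigma},\qquad
h_{i,\sigma}=\sum_\alpha e_{i-1,\alpha}\,e_{i,\alpha\sigma}\quad(1<i<n),\qquad
h_{n,\sigma}=\phi\sum_{\alpha:\ \alpha\sigma\text{ accepted}}e_{n-1,\alpha}.
\]
The middle sum is over the transitions that do not reject. These directions have the required norms and moments.

\emph{The derivative.} We evaluate (\ref{chain}). Call a quantity negligible if it is $O(N^{-3M+c})$, with $c$ depending only on $n$. All the $\zeta_i$ and $H_i$ have norm $O(N^3)$. For $1<i<n$, (\ref{vanish}) shows that $\zeta_i$ is negligible, and so are all blocks of $H_i$ except the two with kernels $h_{i,\sigma_i}C$ and $h_{i,\sigma_i}C^*$. Only the permutations with $\{i_1,i_n\}=\{1,n\}$ remain. We take $i_1=1$ and double the result.

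Consider elements $e_{i,\alpha}f$, where $f$ takes values in $\mathcal{H}_t$ or $\mathcal{H}_s$ according to the parity of $i$, and has derivatives bounded uniformly in $N$. Up to negligible errors, the following hold.
\begin{itemize}
\item We have $\zeta_1=e_{1,\sigma_1}\bar\eta$, and $\zeta_n$ is the sum of $e_{n-1,\alpha}\bar\eta$ over the $\alpha$ for which $\alpha\sigma_n$ is accepted.
\item We have $R(e_{i,\alpha}f)=e_{i,\alpha}D^{-1}f$, with $D=D_t$ or $D_s$. To see this, apply $G$ to the right-hand side and use (\ref{vanish}).
\item For $1<l<n$ and $l\notin\{i,i+1\}$, the operator $H_l$ annihilates $e_{i,\alpha}f$, because the supports are disjoint.
\item For $i+1<n$, the operator $H_{i+1}$ annihilates $e_{i,\alpha}f$ if the transition rejects. Otherwise it returns $e_{i+1,\alpha\sigma_{i+1}}\tilde f$, with $\tilde f=\int e_{i,\alpha}^2Cf\,dt$ or $\tilde f=\int e_{i,\alpha}^2C^*f\,ds$.
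\end{itemize}
Each index is used once, so only the order $1,\ldots,n$ contributes. The entry of $\Phi^{\{1,\ldots,n\}}$ is therefore negligible unless the words are accepted. If they are accepted, it equals
\[
-2\left\langle\bar\eta,\;D_t^{-1}\left(C^*D_s^{-1}CD_t^{-1}\right)^{(n-2)/2}\bar\eta\right\rangle(s_0,t_0)+O(1/N),
\]
up to a negligible error. The inner product is positive, because $D_t^{-1/2}C^*D_s^{-1}CD_t^{-1/2}$ is nonnegative and does not annihilate $D_t^{-1/2}\bar\eta$.

Choose $M$ so that negligible terms are $O(N^{-n-1})$. The accepted rows form a square submatrix of size at most $N^n$. For large $N$ it is strictly diagonally dominant, and it stays so after any entrywise change of size $O(N^{-n-1})$. Every such approximation of $\Phi^{\{1,\ldots,n\}}$ thus has full column rank, and relative rank at least $1/N$.
\end{proof}

\subsection{Nonexistence of smooth formulas}

\begin{proof}[Proof of Theorem \ref{tame}]
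The functions $\Sigma$ and $B$ are images of $p$ under tame linear maps. For nested sets, the procedure of Section \ref{estim} uses only integrations and arithmetic, so it is a smooth formula.

Suppose the sets are not nested. After renumbering, there are coordinates $s$ in $S_1\setminus S_2$ and $t$ in $S_2\setminus S_1$. Fix $p\in\mathcal{U}$ and $c$ with $Bc\ne0$, and let $a^*=G^{-1}Bc$.

We may assume $a_1^*\ne0$. Otherwise, choose $j\ne1$ and a smooth $w$ with $\int wa_j^*\ne0$, and replace $p$ by $p+\varepsilon w\xi_1\xi_j$ for a small $\varepsilon\ne0$. The objective in (\ref{bound}) is unchanged on the subspace $\{a_1=0\}$. If the new minimizer lay in this subspace, it would equal $a^*$. But the new derivative at $a^*$ in the direction $a_1\equiv1$ is $2\varepsilon\int wa_j^*\ne0$.

Choose $s_0\in(0,1)$ and a smooth function $w$ of the coordinates of $x$ other than $s,t$ such that $\int w\,a_1^*(s_0,\cdot)\ne0$. Perturb $p$ by $h(s,t)w\,\xi_1\xi_2$. By (\ref{pert}), this adds $2\int hw\,a_1a_2$ to the objective. Minimize first over the instruments that depend on both $s$ and $t$. This can be done separately for each $(s,t)$, the result is smooth in $(s,t)$, and the added term is not affected.

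Group the other instruments according to whether they depend on $s$, on $t$ or on neither, and view them as $L^2$ functions of their remaining coordinates. Then $-c'Ic$ has the form (\ref{two}), with
\[
q_1=2\langle a_s,Ca_t\rangle=2\int w\,a_1a_2,\qquad \eta=C^*a_s^*.
\]
Testing against $a_2\equiv1$ shows that $\eta\ne0$ at $s_0$. Therefore
\[
\langle a_s^*,CD_t^{-1}\eta\rangle=\langle\eta,D_t^{-1}\eta\rangle>0,
\]
and Lemma \ref{high} applies. The directions $h_{i,\sigma}w\,\xi_1\xi_2$ satisfy (\ref{growth}). If a smooth formula computed $I$ on $\mathcal{U}$, Lemmas \ref{low} and \ref{high} would contradict each other for large even $n$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{missing}]
Keep $p$, $c$, $e$ and $O$ from Section \ref{miss}. Let $s$ be the first coordinate of $x$, and let $t=y$. Let $w_0\geq0$ be a nonzero smooth function of the other coordinates, supported in the projection of $O$. Perturb $p$ by $h(s,t)w_0$. This preserves the mass and the restriction when $\int h\,dt=\int th\,dt=0$.

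Then (\ref{rrz}) has the form (\ref{two}), with $\mathcal{H}_0=\{0\}$, $a_s=a_1$ and $a_t=a_2$. The operator $D_t$ is multiplication by a positive function. For fixed $v$, the operator $C$ has kernel $w_0\lambda\rho$. The function $\eta$ is the integral of $w_0\lambda e$ over the coordinates of $x$ other than $s$. Since $\rho$ and $e$ have constant signs on $O$, we get $CD_t^{-1}\eta\ne0$ at any $(s_0,t_0)$ in the projection of $O$. Lemmas \ref{low} and \ref{high} again exclude a smooth formula near $p$.
\end{proof}

\end{document}
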